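# Exact Unsupervised Feature Selection When Near-Optimal Subsets Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search can select $k$ features whose error is within a prescribed factor of the optimum. Such a bound locates the optimum itself if all subsets that meet it are nearly the same. We ask how small the factor can be while the optimum remains efficiently computable. Suppose every subset within a factor $\alpha$ of the optimum differs from it in at most $t$ features. Known approximation algorithms exploit this only when $\alpha$ is about $k$. We show that for every fixed $t\ge1$ the threshold is $t+2$. Above it the optimum can be found in polynomial time, and below it the problem is NP-hard under randomized reductions. For $t=0$, the threshold for fixed-parameter tractability is 2, and above 3 the optimum is found by $O(k)$ rounds of reweighting.

## 1 Introduction

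Let $X$ be a rational $m\times n$ matrix whose columns are features. The error of a column subset $S$ is

$$g(S)=\min_A\|X-X_SA\|^2, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. The *Column Subset Selection Problem* (CSSP) asks for $k$ columns with the smallest error $g_*$. We assume $\operatorname{rank}X>k$, since Gaussian elimination solves the other case. Then $g_*>0$, and optimal subsets are linearly independent.

Arai, Maung, Xu, and Schweitzer (2016) gave Weighted A\* algorithms for the CSSP with adjustable guarantees. Their CSSP-WA\*-b returns an error of at most $(1+\epsilon(k+1))g_*$. If only one subset is that good, the answer is optimal. If all such subsets nearly coincide, a small local search makes it optimal. This does not bound the running time, and it raises the question of whether such instances are easy.

**Definition:** An instance $(X,k)$ is *$(\alpha,t)$-stable* if it has an optimal subset $S_*$ such that every $k$-subset $S$ with $g(S)\le\alpha g_*$ satisfies $|S\setminus S_*|\le t$.

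The following table lists our results for fixed $\alpha\ge1$ and $t$.

| Stability | Finding the optimum | Theorem |
|---|---|---|
| $t\ge1,\ \alpha>t+2$ | polynomial time | 1 |
| $t\ge0,\ \alpha<t+2$ | NP-hard under randomized reductions | 2 |
| $t=0,\ \alpha>2$ | $2^{O(k)}$ times a polynomial | 3 |
| $t=0,\ \alpha>3$ | $O(k)$ rounds of reweighting | 3 |

Nothing is assumed about the spectrum or the conditioning of $X$.

Section 2 reviews earlier work. The main algorithm is in Section 3, and the matching lower bound is in Section 4. Section 5 treats $t=0$.

## 2 The current state-of-the-art

For $|Q|\le k$, let $f(Q)$ be the error obtained from the columns in $Q$ together with the best $k-|Q|$ arbitrary vectors. This is the heuristic of (Arai, Maung, and Schweitzer 2015). Applying the volume sampling bound of (Deshpande et al. 2006) to the residual of $Q$ gives

$$f(Q)\le\min_{S\supseteq Q,\ |S|=k}g(S)\le(k-|Q|+1)f(Q). \tag{2}$$

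This inequality underlies CSSP-WA\*-b. Our threshold $t+2$ is its factor at a node that lacks $t+1$ columns.

### 2.1 Approximation algorithms

A subset with error at most $(k+1)f(\emptyset)$ can be found in polynomial time (Deshpande and Rademacher 2010; Osinsky 2023). See (Epperly, Kressner, and Nakatsukasa 2026) for a recent survey. This solves stable instances with $\alpha\ge k+1$, and enumerating a fixed number of levels lowers the requirement by only an additive constant. We know of no better result for general matrices.

Smaller factors are known under spectral decay (Dereziński, Khanna, and Mahoney 2020). Greedy selection is exact for some special covariance structures (Sood and Hastie 2023). The general problem is NP-complete (Shitov 2021).

### 2.2 Heuristic search

In some search models, the effort of A\* is bounded in terms of the number of near-optimal solutions (Dinh, Russell, and Su 2007). For the CSSP, stability alone does not make A\* fast.

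Take $(X^TX)^{-1}=I+cc^T$ with $c=(3,1,\dots,1)\in\mathbb R^{k+1}$. Omitting the first column gives error $1/10$, and every other solution has error $1/2$. A node that avoids the first column and lacks $r\ge1$ columns has $f=1/(10+r)<g_*$. Thus A\* expands all $2^k-1$ such nodes.

### 2.3 Ideas taken from earlier work

Our definition adapts approximation stability from clustering (Balcan, Blum, and Gupta 2013). Log-determinant relaxations are standard in optimal design and volume maximization (e.g., Nikolov 2015). The iteration in Section 5 is a form of Titterington's (1976) multiplicative algorithm, whose convergence rate is studied in (Cohen et al. 2019). The lower bound combines the simplex example of (Deshpande et al. 2006) with polynomial interpolation, in the spirit of hardness proofs for Reed–Solomon decoding (Guruswami and Vardy 2005).

## 3 A polynomial-time algorithm above the threshold

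**Theorem 1:** Fix $t\ge0$ and $\alpha>\max\{3,t+2\}$. There is a deterministic polynomial-time algorithm that finds an optimal subset of every $(\alpha,t)$-stable instance.

Fix a rational $\eta$ with $1/(\alpha-2)<\eta<1$, and put $\theta=(3+\eta)/4$. The algorithm is shown in Figure 1. The constants $C,C'$ depend only on $\alpha$ and $t$.

> 1. For each set $B$ of at most $C$ columns, and each power of two $\mu$ in a range of polynomially many values:
>    - 1.1 Let $A$ be the Gram matrix of the columns outside $B$. Over $1/n\le x_j\le1$, maximize to within 1 the function $F(x)=\log\det(A/\mu+\operatorname{diag}x)-\theta\sum_jx_j$.
>    - 1.2 Set $K=B\cup\{j:x_j<1/2\}$.
>    - 1.3 Evaluate $g$ on all $k$-subsets $S$ with $|S\triangle K|\le C'$.
> 2. Return the best subset evaluated.

*Figure 1: The algorithm for stable instances.*

For the analysis, scale $X$ so that $g_*=1$. We may assume $\min\{k,n-k\}>t$, since otherwise exhaustive search is polynomial. Let $D$ be the complement of $S_*$, and write

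$$X=X_{S_*}V+Z,\qquad X_{S_*}^TZ=0,\qquad T=V_D,\qquad G=(X_{S_*}^TX_{S_*})^{-1}.$$

Thus $V_{S_*}$ is the identity and $\|Z\|=1$.

**Proof:** Lemma 1 below gives a set $B\subseteq S_*$ with $|B|\le C$ and the following property. For each $i\in S_*\setminus B$ there is a row vector $\beta$, supported on $B+i$, with

$$\beta_i=1,\qquad |\beta T|^2\le\eta,\qquad \beta G\beta^T\le C. \tag{3}$$

Consider this $B$, and a value of $\mu$ between $(1-\eta)/(4C)$ and $(1-\eta)/(2C)$. The unscaled $g_*$ has polynomial bit length, so polynomially many guesses include such a value. Let $x^\circ$ be the indicator vector of $D$, and put $H=(A/\mu+\operatorname{diag}x^\circ)^{-1}$. The partial derivatives of $F$ at $x^\circ$ are $H_{jj}-\theta$.

First let $i\in S_*\setminus B$. For any vector $c$ that vanishes on $B$, we have $c_i=\beta Vc-\beta Tc_D$ and $|\beta Vc|^2\le C|X_{S_*}Vc|^2\le C|Xc|^2$. By Cauchy–Schwarz,

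$$c_i^2\le(\mu C+\eta)\left(|Xc|^2/\mu+|c_D|^2\right).$$

The last factor is $c^TH^{-1}c$, so $H_{ii}\le(1+\eta)/2$.

Next, $H_{DD}=(I+R/\mu)^{-1}$, where $R$ is the Gram matrix of $X_D$ after projecting out $S_*\setminus B$. The eigenvalues of $R$ beyond the largest $|B|$ sum to at most 1. Hence $H_{jj}\le1$ on $D$, and $\sum_{j\in D}(1-H_{jj})\le C+1/\mu$.

Since $F$ is concave, every feasible $x$ satisfies

$$F(x)\le F(x^\circ)-\tfrac{1-\eta}{4}\,|x-x^\circ|_1+C+1/\mu.$$

Step 1.1 takes polynomial time, because $F$ is concave with partial derivatives bounded by $n$ on the box. Raising the zero entries of $x^\circ$ to $1/n$ lowers $F$ by at most 1, so the computed point has $F(x)\ge F(x^\circ)-2$. Therefore $|x-x^\circ|_1$ is bounded by a constant. So is $|K\triangle S_*|\le2|x-x^\circ|_1$, and Step 1.3 evaluates $S_*$. ■

### 3.1 The structure of a stable instance

**Lemma 1:** Under the assumptions of Theorem 1, there are a constant $C$ and a set $B\subseteq S_*$ with $|B|\le C$ for which (3) holds.

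**Proof:** Let $\mathcal V$ be the row space of $V$. We use the following observation. Suppose the rows of $X-Z'$ lie in $\mathcal V$, the matrix $Z'$ vanishes on a column set $Q$, and restriction $\mathcal V\to\mathbb R^Q$ is onto. Then

$$f(Q)\le\|Z'\|^2. \tag{4}$$

Indeed, choose $V'$ with rows in $\mathcal V$ and $V'_Q=I$. The rows of $X-Z'-X_QV'$ lie in the kernel of the restriction, which has dimension $k-|Q|$.

*Step 1: bounding the rows.* Put $s=t+1$ and $\Gamma=G+TT^T$. Let $I\subseteq S_*$ have size $s$. After $S_*\setminus I$ is projected out, $X_D$ is within distance 1 of a matrix of rank at most $s$. By (2) applied to this projected matrix, there are $s$ columns $J\subseteq D$ with $\|\Pi X_D\|^2\le s+1$, where $\Pi$ projects out $(S_*\setminus I)\cup J$.

Let $Y=\Pi X_I$, and let $T_I$ consist of the rows of $T$ in $I$. Stability gives $\|Y\|^2>\alpha-s-1$. Also

$$\|YT_I\|=\|\Pi X_D-\Pi Z_D\|\le\sqrt{s+1}+1,\qquad \operatorname{tr}(YG_{II}Y^T)=\operatorname{tr}(\Pi X_{S_*}GX_{S_*}^T)\le s.$$

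It follows that $\lambda_{\min}(\Gamma_{II})\le L_0:=(3s+4)/(\alpha-s-1)$. Writing $\Delta(I)=\det\Gamma_{II}$ and expanding $\operatorname{tr}(\Gamma_{II})^{-1}\ge1/L_0$ by cofactors, we get

$$\Delta(I)\le sL_0\max_{b\in I}\Delta(I-b).$$

Choose $I_0\subseteq S_*$ to maximize $\Delta(I_0)/(sL_0)^{|I_0|}$ subject to $|I_0|\le t$. Put $u=|I_0|$ and $P=S_*\setminus I_0$. For $i\in P$, let $\beta^i$ minimize $\beta\Gamma\beta^T$ over vectors supported on $I_0+i$ with $\beta_i=1$. The minimum is $\Delta(I_0+i)/\Delta(I_0)\le sL_0$. This follows from maximality if $u<t$, and from maximality and the last display if $u=t$. Moreover, $(\beta^i_b)^2\le\Delta(I_0+i-b)/\Delta(I_0)\le1$ for $b\in I_0$.

Thus $\beta^iG(\beta^i)^T$ and the norm of the row $\tau_i=\beta^iV$ are bounded by constants.

*Step 2: bounding the entries.* Choose $\delta>0$ with

$$(1+\delta)\left(\max\{t+1,\,2+1/\eta\}+\delta\right)<\alpha.$$

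Start with $J=\emptyset$ and $\tilde Z=Z$, and let $M$ be a large constant. While some $j\in D$ has $\max_{i\in P}|\tau_i(j)|>M|\tilde z_j|$, pivot as follows. Take a maximizing $i$. Subtract multiples of $\tau_i$ from the other rows $\tau_l$, $l\in P$, and from the rows of $\tilde Z$, so that they vanish at $j$. Update the $\beta^l$ accordingly, remove $i$ from $P$, and add $j$ to $J$.

The multipliers for the $\tau_l$ have absolute value at most 1. Hence, through $t+1$ pivots, the bounds of Step 1 persist with constants independent of $M$. Each pivot changes $\tilde Z$ by at most $|\tau_i|/M$. Choose $M$ so that $\|\tilde Z\|^2\le1+\delta$ through these pivots.

At all times $\tilde Z$ vanishes on $P\cup J$. Restriction $\mathcal V\to\mathbb R^{P\cup J}$ is onto, because the pivot rows and the current rows form a triangular system. If $t+1$ pivots occurred, (4) and (2) would complete $P\cup J$ to a solution with error at most $(u+1)(1+\delta)<\alpha$. That solution would contain $t+1$ columns of $D$, contradicting stability. So the process stops after at most $t$ pivots.

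Let $\Omega$ be the complement of the final $P$. It consists of $D$ and at most $2t$ other columns. The stopping condition shows that $\sum_{j\in\Omega}\max_{i\in P}\tau_i(j)^2$ is at most a constant $L$.

*Step 3: bounding the dimension.* Let the $u$ rows of $E$ be a basis for the vectors of $\mathcal V$ that vanish on $P\cup J$. Choose indices from $P$ for as long as possible, requiring each $\tau_i|_\Omega$ to have squared distance at least $\eta$ from the span of those already chosen.

Suppose the number chosen reaches the constant $U$ of Lemma 2 below. Apply that lemma on $\Omega$ to $\tilde Z/\sqrt{1+\delta}$, and scale back. We obtain $I\subseteq P$ with $|I|>t$, a set $J'\subseteq\Omega$, and a matrix

$$Z'=\tilde Z-YE-\sum_{i\in I}w_i\tau_i.$$

Viewed on all $n$ columns, $Z'$ equals $-w_i$ at $i\in I$ and vanishes on $Q=(P\setminus I)\cup J\cup J'$. Hence $\|Z'\|^2<\alpha$. The rows of $E$ and the $\tau_i$, $i\in I$, span the vectors of $\mathcal V$ that vanish on $(P\setminus I)\cup J$, and they form a nonsingular matrix on $J'$. So $|Q|=k$ and $\mathcal V\to\mathbb R^Q$ is bijective. By (4), $g(Q)<\alpha$. This contradicts stability, since $Q$ omits $I$.

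Let $B$ consist of $S_*\setminus P$ and the fewer than $U$ chosen indices. For any other $i\in S_*$, subtract from $\tau_i|_\Omega$ its projection on the chosen rows. The remainder has squared norm below $\eta$. The coefficients are bounded by a constant, because the chosen rows have bounded norms and Gram determinant at least $\eta^U$. The same combination of the vectors $\beta^l$ satisfies (3). ■

### 3.2 Exchanging many columns at once

The next lemma shows that many columns can be exchanged at a total cost that does not grow with their number. The idea is to find a submatrix that is nearly a Hadamard matrix.

**Lemma 2:** Fix integers $u,t\ge0$ and reals $\eta,\delta,L>0$. There is a $U$ with the following property. Let $Z$ and $E$ have columns indexed by a finite set $\Omega$, where $\|Z\|\le1$ and $E$ has $u$ independent rows. Let $\tau_1,\dots,\tau_U$ be rows with $\sum_j\max_i\tau_i(j)^2\le L$, each at squared distance at least $\eta$ from the span of its predecessors. Then there are sets $I$ and $J$, with $|I|>t$ and $|J|=|I|+u$, such that:

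1. The rows of $E$ and the $\tau_i$, $i\in I$, form a nonsingular matrix on $J$.
2. The unique matrix $Z'=Z-YE-\sum_{i\in I}w_i\tau_i$ that vanishes on $J$ satisfies

$$\|Z'\|^2+\sum_{i\in I}|w_i|^2\le\max\{u+1,\,2+1/\eta\}+\delta. \tag{5}$$

**Proof:** Suppose there is a counterexample for every $U$. By changing the basis of $E$ and subtracting a projection from $Z$, we may assume $EE^T=I$ and $ZE^T=0$. Rotate $Z$ so that its rows are orthogonal and have decreasing norms. Row $a$ then has squared norm at most $1/a$.

*Step 1: a limit of the counterexamples.* Draw a column $j$ with probability $\pi_j$ proportional to $|z_j|^2+|E_j|^2+\max_i\tau_i(j)^2$, and divide its entries by $\sqrt{\pi_j}$. This scaling does not change the equations imposed on $J$. The scaled data $(z,|z|^2,e,\tau_1,\tau_2,\dots)$ are uniformly bounded, and sums of quadratic expressions over columns become expectations.

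By Ramsey's theorem and compactness, pass to subsequences of the rows and of the counterexamples so that two things hold. The law of the data converges in the product topology, and the limit is unchanged when $(\tau_i)$ is replaced by any subsequence. Write the limit as $(\zeta,|\zeta|^2+\sigma^2,e,\tau_1,\tau_2,\dots)$, with $\zeta\in\ell_2$ and $\sigma\ge0$.

An infinite sequence whose law is invariant under taking subsequences is conditionally i.i.d. (de Finetti and Ryll-Nardzewski; see Kallenberg 2005, Theorem 1.1). Apply this to the tuples $(\zeta,\sigma,e,\tau_i)$. It gives a random probability measure $\rho$ such that the $\tau_i$ are independent samples from $\rho$, given the *type* $\omega=(\zeta,\sigma,e,\rho)$. Call a type *active* if $\rho$ is not a point mass, and put

$$\kappa=\mathbb E\operatorname{Var}\rho,\qquad r=\mathbb E[\sigma^2\,1_{\rm active}].$$

The squared distance from $\tau_l$ to the average of its predecessors converges to $\kappa l/(l-1)$. Hence $\kappa\ge\eta$. We also have $\mathbb E\,ee^T=I$, $\mathbb E\,\zeta e^T=0$, and $\mathbb E(|\zeta|^2+\sigma^2)\le1$.

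*Step 2: returning from the limit.* An *ideal tuple* is a finite list of columns, indexed by $p$, built as follows. Choose types $\omega_p$ in the support of the law of $\omega$, using the norm topology for $\zeta$ and the weak topology for $\rho$. Types may repeat. Choose any values $\tau_i(p)\in\operatorname{supp}\rho_p$ for finitely many $i$. Set $z_p=\zeta_p+\sigma_pn_p$, where the $n_p$ are orthonormal and orthogonal to $\ell_2$.

For two independent columns of a counterexample, the coordinates beyond $a$ contribute to $\langle z,z'\rangle$ a term with second moment at most $\sum_{b>a}b^{-2}\le1/a$. So the Gram matrix of independent columns converges in law, jointly with their entries $e$ and $\tau_i$, to that of the vectors $\zeta_p+\sigma_pn_p$. An ideal tuple lies in the support of this limit law. Its entries $e,\tau_i$ and its Gram matrix are therefore limits of those of actual column tuples.

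In the unscaled counterexamples, $\langle\tau_i,\tau_l\rangle\to\kappa 1_{i=l}+c$ for a constant $c$. Also $E(\tau_i-\tau_l)^T\to0$ and $Z(\tau_i-\tau_l)^T\to0$. For $Z$ this holds in each coordinate, and the coordinates beyond $a$ contribute at most $4L/a$ to the squared norm.

Suppose an ideal tuple gives a nonsingular square system $z_p=Ye_p+\sum_iw_i\tau_i(p)$, and put $\bar w=\sum_iw_i$. The approximating tuples eventually give nonsingular systems too. Expanding the left side of (5) shows that its upper limit for these tuples is at most

$$1+\|Y\|^2+(1+\kappa)\sum_i|w_i|^2+O\big(|\bar w|(1+\|Y\|+|\bar w|)\big). \tag{6}$$

It remains to build an ideal tuple for which (6) is small enough.

*Step 3: choosing the types.* Draw $\omega_1,\dots,\omega_u$ independently and let $\Delta=\det(e_1,\dots,e_u)$. When $\Delta\ne0$, define $Y_0$ by

$$Y_0e_l=\zeta_l\ \text{ for active }\omega_l,\qquad Y_0e_l=\zeta_l+\sigma_ln_l\ \text{ otherwise}.$$

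The Cauchy–Binet formula gives $\mathbb E\Delta^2=u!$. By Cramer's rule, each column of $\Delta Y_0$ is the same determinant with one row replaced by these right-hand sides. Since $\mathbb E\,\zeta e^T=0$ and the $n_l$ are orthonormal, the expected squared norm of that determinant is

$$u!\,\mathbb E(|\zeta|^2+\sigma^21_{\rm inactive})\le u!\,(1-r).$$

We can therefore fix types in the support with $\Delta\ne0$ and $\|Y_0\|^2\le u(1-r)$. Number them so that the active ones are $\omega_1,\dots,\omega_v$.

By averaging, also fix an active type $\omega_0$ in the support with $\sigma_0^2\le(r/\kappa)\operatorname{Var}\rho_0$. Write the two extreme points of $\operatorname{supp}\rho_l$ as $m_l\pm\gamma_l$. Then $\gamma_l^2\ge\operatorname{Var}\rho_l$, so $\sigma_0^2/\gamma_0^2\le r/\kappa$.

*Step 4: a sign matrix.* Let $\mathbb G=\mathbb F_2^{2a}$ and $N=4^a$, with $a\to\infty$. The function $\phi(p)=(-1)^{p_1p_2+\dots+p_{2a-1}p_{2a}}$ has Fourier sums $\hat\phi(\chi)=\pm\sqrt N$ at all characters $\chi$.

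Fix a nontrivial character $\psi_0$. At each $p$ with $\psi_0(p)=1$, reset $\phi(p)$ to 1 independently with probability $N^{-1/4}$. The expected change is $N^{-1/4}(1-\phi)(1+\psi_0)/2$. By Bernstein's inequality and a union bound, some outcome $\phi'$ satisfies

$$\hat\phi'(1)\sim\hat\phi'(\psi_0)\sim N^{3/4}/2,\qquad \hat\phi'(\chi)=\hat\phi(\chi)+o(\sqrt N)\ \text{ uniformly for the other }\chi.$$

The matrix $(\phi'(p+i))$ has the characters as eigenvectors and these sums as eigenvalues. Consequently the vector equations $\sum_i\phi'(p+i)w_i=y_p$ have a unique solution, and for any vector $y^\circ$,

$$\bar w=O(N^{-3/4})\sum_py_p, \tag{7}$$

$$\Big|w_i-\frac1N\sum_p\phi(p+i)y_p\Big|\le o(1)\max_p|y_p|, \tag{8}$$

$$\Big(\sum_i|w_i|^2\Big)^{1/2}\le(1+o(1))\Big(\frac1N\sum_p|y_p-\psi_0(p)y^\circ|^2\Big)^{1/2}+o(1)|y^\circ|. \tag{9}$$

For (8), Parseval's identity shows that corresponding rows of the inverses of $(\phi'(p+i))$ and $(\phi(p+i))$ differ by $o(N^{-1/2})$ in norm.

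*Step 5: the ideal tuple.* Fix distinct $i_1,\dots,i_v\in\mathbb G$ and put $\psi_l(p)=\phi(p+i_l)$. The functions $1,\psi_0,\dots,\psi_v$ have pairwise inner products $O(\sqrt N)$.

Fix a small $\lambda>0$. Label each $p\in\mathbb G$ independently, using each of $1,\dots,v$ with probability $\lambda$, and 0 otherwise. By Chebyshev's inequality we can fix the labels so that each class has its expected size up to $O(\sqrt N)$, and the pairwise inner products above remain $O(\sqrt N)$ on each class.

Index the rows by $I=\mathbb G\setminus\{i_1,\dots,i_v\}$. For $p$ with label $l$, take a column of type $\omega_l$ with

$$\tau_i(p)=m_l+\gamma_l\psi_l(p)\phi'(p+i).$$

Add one column for each of $\omega_{v+1},\dots,\omega_u$. This gives $|I|+u$ columns. Set $w_{i_1}=\dots=w_{i_v}=0$. The equation at $p$ is then the equation of Step 4, with

$$y_p=\psi_l(p)(d_l+\sigma_ln_p)/\gamma_l,\qquad d_l=\zeta_l-Ye_l-m_l\bar w.$$

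Consider any solution and put $R=1+\|Y\|+|\bar w|$. The choice of labels gives $|\sum_py_p|=O(R\sqrt N)$, so $\bar w=o(R)$ by (7). For $1\le l\le v$, inequality (8) at $i_l$ gives $\lambda d_l/\gamma_l=o(R)$. Together with the equations of the inactive columns, this gives $Y=Y_0+o(R)$.

For the homogeneous system the same estimates hold with $R=\|Y\|+|\bar w|$ and $Y_0=0$. For large $N$ they force $R=0$, and then all $w_i=0$. So the system is nonsingular, and its solution satisfies $Y\to Y_0$ and $\bar w\to0$.

Finally, (9) with $y^\circ=d_0/\gamma_0$ gives $\sum_i|w_i|^2\le r/\kappa+O(\lambda)+o(1)$. Hence (6) is at most

$$1+u(1-r)+(1+1/\kappa)r+O(\lambda)+o(1).$$

Since $0\le r\le1$ and $\kappa\ge\eta$, this is strictly below the right side of (5) when $\lambda$ is small and $N$ is large. This contradicts the choice of counterexamples. ■

## 4 Hardness below the threshold

The randomized Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, no randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$.

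**Theorem 2:** Fix $t\ge0$ and $1\le\alpha<t+2$. Unless NP = RP, no polynomial-time algorithm finds an optimal subset of every $(\alpha,t)$-stable instance. Under randomized ETH, none does so in time $\Psi(k)\,|X|^{o(k)}$, where $|X|$ is the input length and $\Psi$ is any function. Both statements hold with $m=k+1$.

**Proof:** We reduce from 3-SAT with at most one satisfying assignment. This problem has no polynomial-time algorithm unless NP = RP (Valiant and Vazirani 1986), and it needs exponential time under randomized ETH (Calabro et al. 2008).

Put $s=t+1$. Split the clauses into $q$ groups, set $k=2sq$, and give each group $2s$ of the indices $c=1,\dots,k$. Let $L_c$ list the assignments to the variables of that group which satisfy its clauses. For a variable $\xi$, let $N_\xi$ be the set of indices whose group contains $\xi$. Define

$$\pi_{\xi,l}(x)=x^l\prod_{c\notin N_\xi}(x-c),\qquad 0\le l<|N_\xi|-s.$$

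These polynomials have degree below $k-s$. Number the pairs $(\xi,l)$ by $\iota(\xi,l)=1,2,\dots$, take a large integer base $R$, and encode $\sigma\in L_c$ by

$$a(c,\sigma)=k!\sum_{\xi:\,c\in N_\xi}\ \sum_lR^{\iota(\xi,l)}\sigma(\xi)\pi_{\xi,l}(c).$$

The factor $k!$ makes all divided differences on distinct indices integers. Choose $R$ so large that such a divided difference, or a difference of two codes, vanishes only if the coefficient of each power of $R$ does. In particular $a(c,\cdot)$ is injective.

For $w\in\mathbb R^k$ put $p_w(x)=\sum_{l=0}^{k-1}w_lx^l$. Let $\delta>0$ be small. The matrix $X$ has a column $(v,\delta d)$ for each of the following equations $v\cdot w=d$.

- *List:* $p_w(\delta^4c)=\delta^{2+4(k-s-1)}a(c,\sigma)$, for all $c$ and $\sigma\in L_c$.
- *Offset:* $w_l=\delta$, for $l<k-s$.
- *Simplex:* $w_l=-1$ for $l\ge k-s$, and $\sum_{l\ge k-s}w_l=1$.

All constants hidden below are at most exponential in a polynomial of $k$ and the formula size. So $R$ and $\delta$ need only polynomially many bits.

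Suppose the formula is satisfiable, and let $S_*$ be the $k$ list columns of its satisfying assignment. Their codes are the values of one polynomial of degree below $k-s$. Their equations therefore have a unique solution, with $w=O(\delta^2)$. The vector $(\delta w,-1)$ is normal to their span, so

$$g(S_*)\le\delta^2(s+1+o(1)).$$

Now let $S$ be any $k$-subset and let $y\ne0$ be orthogonal to it. Then $g(S)\ge|y^TX|^2/|y|^2$. If the last entry of $y$ is zero, this is at least 1. Otherwise take $y=(\delta w,-1)$, so that $w$ solves the equations of $S$, and

$$g(S)\ge\delta^2\Phi(w)/(1+\delta^2|w|^2).$$

Here $\Phi$ is the sum of the squared residuals of the offset and simplex equations. If $|w|>10k$, then $\Phi\ge|w|^2/4$, and $g(S)\ge12k^2\delta^2$.

Assume $|w|\le10k$. The list columns of $S$ have distinct indices $c$. Let their number be $k-e$. A divided difference of $p_w$ on $l+1$ of the corresponding points gives

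$$w_l+O(\delta^4)=\delta^{2+4(k-s-1-l)}\cdot(\text{the divided difference of their codes}). \tag{10}$$

Thus $w_l=O(\delta^2)$ for $l<\min\{k-e,k-s\}$, which excludes those offset columns from $S$. Observe also that the $s+1$ simplex residuals $w_l+1$ and $1-\sum_{l\ge k-s}w_l$ always sum to $s+1$.

If $e\ge s$, then $S$ has at most $e-s$ offset columns, and so at least $s$ simplex columns. Hence $\Phi\ge(s+1)^2$.

If $e\le t$, use (10) with $l=k-s$. The right side is an integer times $\delta^{-2}$, so that integer is zero. By Lemma 3 below, all list columns of $S$ belong to $S_*$, and $|S\setminus S_*|=e$. If $e\ge1$, then $S$ contains a simplex column, and $\Phi\ge(s+1)^2/s$.

It follows that $S_*$ is the unique optimum. Every subset with more than $t$ other columns has error at least $(t+2-o(1))g_*$. The instance is therefore stable, and its optimum reveals the satisfying assignment. To decide satisfiability, run the assumed algorithm for its time bound and check the assignment it gives.

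One clause per group gives a polynomial reduction. For the second claim, apply the sparsification lemma (Impagliazzo, Paturi, and Zane 2001). For any $\gamma>0$, it writes a formula on $N$ variables as a disjunction of at most $2^{\gamma N}$ formulas with $O_\gamma(N)$ clauses. Each still has at most one satisfying assignment. With $q$ equal groups, $|X|=2^{O_\gamma(N/q)}$. An exponent $o(k)$, with $q$ a large enough constant, would give total time $O(2^{3\gamma N})$ for every $\gamma$. ■

**Lemma 3:** Choose $\sigma_c\in L_c$ for at least $k-t$ indices $c$. If the divided difference of their codes vanishes on every $k-t$ of these indices, then the $\sigma_c$ are restrictions of one satisfying assignment.

**Proof:** Fix a set $K$ of $k-t$ chosen indices, and let $\lambda_c\ne0$ be the coefficients of its divided difference. By the choice of $R$, for all $\xi$ and $l$,

$$\sum_{c\in K\cap N_\xi}\lambda_c\pi_{\xi,0}(c)\,c^l\,\sigma_c(\xi)=0.$$

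The same holds with $\sigma_c(\xi)$ replaced by 1, because $\deg\pi_{\xi,l}\le|K|-2$. Split $K\cap N_\xi$ into two parts according to $\sigma_c(\xi)$. On each part, a vector with nonzero entries annihilates $c^l$ for all $l<|N_\xi|-s$. By the Vandermonde determinant, a nonempty part has at least $|N_\xi|-t>|N_\xi|/2$ elements. So one part is empty.

Any two chosen indices lie in a common $K$, so the $\sigma_c$ agree. Each group has more than $t$ indices, so every clause is satisfied. ■

## 5 A faster algorithm for $t=0$

Let $\operatorname{vol}(S)=\det(X_S^TX_S)$. For positive $x\in\mathbb R^n$ define

$$q(x)=\sum_{|S|=k}\operatorname{vol}(S)\prod_{j\notin S}x_j.$$

Let $\Pr_x$ choose $S$ in proportion to its term. This is volume sampling with column $j$ divided by $\sqrt{x_j}$. Its marginals are computable in polynomial time from characteristic polynomials (Deshpande and Rademacher 2010).

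We use two known facts. First, $\Pr_x$ is strongly Rayleigh, and hence negatively associated: increasing events on disjoint sets of columns are nonpositively correlated (Borcea, Brändén, and Liggett 2009; see Anari, Oveis Gharan, and Rezaei 2016). Second, $q$ is homogeneous and real stable, so $\log q$ is concave on the positive orthant (see Anari, Oveis Gharan, and Vinzant 2018).

> 0. Set $\eta=1/(\alpha-2)$, $M=\lceil4n/(1-\eta)\rceil$, and $x_j=(n-k)/n$ for all $j$.
> 1. Repeat $\lfloor4k/(1-\eta)\rfloor+1$ times:
>    - 1.1 Evaluate $g$ on the $k$ columns with the smallest $x_j$.
>    - 1.2 Simultaneously replace each $x_j$ by $\Pr_x(j\notin S)$, rounded up to a multiple of $1/M$.
> 2. Return the best subset evaluated.

*Figure 2: Reweighting by the probability of being left out.*

**Theorem 3:** Let $(X,k)$ be $(\alpha,0)$-stable. If $\alpha>2$, a set of at most $k(\alpha-1)/(\alpha-2)$ columns containing $S_*$ can be found in polynomial time. If $\alpha>3$, the algorithm in Figure 2 returns $S_*$.

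**Proof:** Put $\eta=1/(\alpha-2)$. Lemma 4 below shows that for each $i\in S_*$,

$$\sum_{j\notin S_*}\operatorname{vol}(S_*-i+j)\le\eta\operatorname{vol}(S_*). \tag{11}$$

With all weights equal to 1, negative association gives

$$\Pr(i\in S)\ge\Pr(i\in S\mid S_*-i\subseteq S)\ge1/(1+\eta).$$

The marginals sum to $k$, so at most $k(1+\eta)$ columns pass this test. This proves the first claim.

For the second claim, let $D$ be the complement of $S_*$, and write $x(S_*)=\sum_{i\in S_*}x_i$. Every iterate lies in $(0,1]^n$ and has sum between $n-k$ and $n-k+n/M$. If $x(S_*)<1/2$, then also $\sum_{j\in D}(1-x_j)<1/2$, and Step 1.1 evaluates $S_*$.

Suppose instead that $x(S_*)\ge1/2$ in every round. At the indicator vector of $D$, the value of $q$ is $\operatorname{vol}(S_*)$. The partial derivatives of $\log q$ there equal 1 on $D$, and by (11) they are at most $\eta$ on $S_*$. Concavity gives

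$$\log\frac{\operatorname{vol}(S_*)}{q(x)}\ge(1-\eta)x(S_*)-\frac nM\ge\frac{1-\eta}4.$$

By negative association, the next iterate $x^+$ satisfies

$$\prod_{j\in D}x_j^+\ge\Pr\nolimits_x(S=S_*)=\frac{\operatorname{vol}(S_*)}{q(x)}\prod_{j\in D}x_j.$$

Thus $\sum_{j\in D}\log x_j$ increases by at least $(1-\eta)/4$ in each round. It starts at $-k$ or more and is never positive, which is a contradiction. ■

**Lemma 4:** Inequality (11) holds for every $(\alpha,0)$-stable instance with $\alpha>2$.

**Proof:** Let $Q=S_*-i$, let $Y$ be its residual matrix, and put $p_j=|y_j|^2/\|Y\|^2$. For $j\notin Q$ these numbers are proportional to $\operatorname{vol}(Q+j)$. If $\lambda_1$ is the largest eigenvalue of $Y^TY$, then

$$\sum_{j\notin Q}p_j\,g(Q+j)=\|Y\|^2-\frac{\|Y^TY\|^2}{\|Y\|^2}\le2(\|Y\|^2-\lambda_1)=2f(Q)\le2g_*.$$

Stability gives $p_i+\alpha(1-p_i)\le2$, so $(1-p_i)/p_i\le1/(\alpha-2)$. ■

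**Corollary 1:** For $t=0$ and fixed $\alpha>2$, the optimum can be found in time $2^{O(k)}|X|^{O(1)}$. Under randomized ETH, the problem is not fixed-parameter tractable in $k$ for any $\alpha<2$.

**Proof:** Search the columns kept by Theorem 3 exhaustively. The second claim follows from Theorem 2. ■

## 6 Concluding remarks

The bound on suboptimality that makes the optimum efficiently computable does not depend on the number of selected features. For each fixed $t\ge1$, the threshold is the factor $t+2$ that inequality (2) already assigns to the last $t+1$ levels of the search.

The exponent in Theorem 1 comes from a compactness argument, and we have no explicit bound on it. The algorithm in Figure 2 is explicit, but it has not been tested experimentally. Neither algorithm certifies that its input is stable. We do not settle the boundary value $\alpha=t+2$, or whether polynomial time is possible for $t=0$ and $2<\alpha\le3$.
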